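# Partition-Insensitivity Can Cost Nearly Quadratic Communication in Nonconvex Penalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel algorithm is partition-insensitive if its solution hardly depends on how the observations are distributed over the machines. We show that, in the worst case, this property makes SCAD or MCP penalized regression almost as expensive as pooling the Gram matrices. For the least squares, Huber and quantile Huber losses, we construct a family of data sets with $p$ covariates and bounded condition number. Under every partition of these data between two machines, an exact global minimizer can be computed in polynomial time with two messages of $O(p)$ bits. However, any algorithm that finds a stationary point to inverse polynomial accuracy, and returns approximately the same point on two random partitions, must exchange $\Omega(p^2/\log^2p)$ bits. This bound is attained on the family. It holds for any number of rounds, with shared randomness and unlimited local computation. In contrast, well-conditioned least squares with a convex penalty has an exactly partition-insensitive algorithm that uses $O(p\log^2p)$ bits.

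## 1 Introduction

A penalized linear model is fitted by minimizing

$$F(\beta)=\sum_{i=1}^n\mathcal L(Y_i-X_i^\top\beta)+\sum_{j=1}^pP_\lambda(\beta_j),\qquad \beta\in\mathbb R^p, \tag{1}$$

where $\mathcal L$ is a loss and $P_\lambda$ is a penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). For large samples, the observations $(X_i,Y_i)$ are stored on several machines. Since $F$ may have many stationary points, the fitted model can depend on which machine stores which observation.

Wu, Jiang and Zhang (2023) drew attention to this problem for the consensus ADMM algorithms of Yu, Lin and Wang (2017) and Fan, Lin and Yin (2021). They proposed a parallel linearized ADMM (LADMM) whose iterates, for fixed parameters and initial values, are the same under every partition. They called this property partition-insensitivity. LADMM achieves it by communicating only sums over observations.

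Other methods save communication by exploiting a machine's own data (Shamir, Srebro and Zhang, 2014; Hendrikx et al., 2020). In a nonconvex problem, their output may depend on the partition. One might hope to remove this dependence by a tie-breaking rule, a shared random seed or some additional rounds. This leads to the question studied here: can every communication-efficient algorithm for (1) be replaced by a partition-insensitive algorithm of comparable cost?

We show that it cannot. The result has three main features.

- **A nearly maximal cost.** On one family of data sets, an exact global minimizer costs $O(p)$ bits, whereas a partition-insensitive approximate stationary point costs $\Theta(p^2/\log^2p)$ bits. For comparison, pooling the Gram matrices to inverse polynomial precision costs $O(p^2\log p)$ bits.
- **No restriction on the algorithm.** The lower bound covers all interactive randomized algorithms. It applies even if two runs need only agree to within a small constant per coordinate, in root mean square, with probability $0.01$.
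- **Well-conditioned designs.** The condition number is bounded. For least squares on such designs, convex penalties admit partition-insensitive algorithms of nearly linear cost.

The data sets are constructed worst cases, and stationarity is required to accuracy $p^{-C}$ for a constant $C$.

Section 2 defines the model. Section 3 states the theorems and compares them with earlier work. Section 4 constructs the data, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Losses and Nonconvex Penalties

We assume that $\mathcal L$ is convex and differentiable, and that for some $\kappa>0$,

$$\mathcal L(u)=u^2/(2\kappa)\quad\text{in a neighborhood of }0. \tag{2}$$

This covers least squares, the Huber loss, and the quantile Huber loss, which is the smooth quantile loss $\mathcal L_{\tau,\kappa}$ used by Wu, Jiang and Zhang (2023).

The penalty is even, with $P_\lambda(0)=0$ and $\lambda>0$. For $b>0$,

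$$\text{MCP: }P_\lambda'(b)=(\lambda-b/a)_+,\ a>1;\qquad \text{SCAD: }P_\lambda'(b)=\min\Big\{\lambda,\frac{(a\lambda-b)_+}{a-1}\Big\},\ a>2.$$

Put $\partial P_\lambda(0)=[-\lambda,\lambda]$. A point $\beta$ is *$\varepsilon$-stationary* if $\partial F(\beta)$ contains a vector of Euclidean norm at most $\varepsilon$. All constants may depend on $\mathcal L$, $a$ and $\lambda$.

### 2.2 Parallel Algorithms

A *partition* assigns every observation, together with its index, to machine 1 or machine 2. A *random partition* uses independent fair coins.

An *algorithm* is any two-party communication protocol in which machine 1 produces the output. It may use shared and private randomness. Its cost is the maximum total number of bits exchanged. Neither the number of rounds nor the local computation is limited.

To test insensitivity, we run the algorithm twice on the same data, with the same shared seed and two independent random partitions. We call this a *paired run* and denote the outputs by $\hat\beta$ and $\hat\beta'$.

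## 3 The Cost of Partition-Insensitivity

### 3.1 Main Results

**Theorem 1.** *Fix a loss as in Section 2.1 and an SCAD or MCP penalty. There are constants $c,C>0$ such that, for every sufficiently large even $p$, there is a finite family $\mathcal F_p$ of data sets, equipped with a probability distribution, whose members satisfy*

$$n\le Cp^2,\qquad cI_p\preceq X^\top X\preceq CI_p,\qquad \|Y\|\le C\sqrt p. \tag{3}$$

*For least squares, one can take $n\le Cp$. With $\varepsilon=p^{-C}$, the following hold.*

*(a) A deterministic polynomial-time algorithm returns an exact global minimizer of $F$, for every member of $\mathcal F_p$ and every partition, using two messages of $O(p)$ bits.*

*(b) For every algorithm of cost at most $cp^2/\log^2p$, a paired run on a random member of $\mathcal F_p$ satisfies*

$$\Pr\big(\hat\beta\text{ and }\hat\beta'\text{ are }\varepsilon\text{-stationary, and }\|\hat\beta-\hat\beta'\|\le c\sqrt p\,\big)\le e^{-cp/\log p}.$$

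*(c) A deterministic algorithm of cost $O(p^2/\log^2p)$ returns, for every member of $\mathcal F_p$, a global minimizer that is the same under all partitions.*

All $\varepsilon$-stationary points in this family have norm $O(\sqrt p)$. Thus an inexpensive algorithm that succeeds twice almost always produces two fits whose distance is a constant fraction of their size.

A variant of the construction is hard even without an insensitivity requirement.

**Theorem 2.** *In the setting of Theorem 1, there is another distribution on data sets satisfying (3) with the following property. Under a random partition, every algorithm of cost at most $cp^2/\log^2p$ finds an $\varepsilon$-stationary point with probability at most $e^{-cp/\log p}$.*

**Remark 1.** Consider least squares under (3), with a convex penalty that is minimized at zero. Run proximal gradient descent from zero with step $1/C$. Round each observation's gradient contribution to a fixed grid of inverse polynomial mesh, and exchange the exact sums of the rounded values. The iterates are then identical under all partitions.

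The unrounded iteration contracts by a constant factor. The stationarity residual is bounded by a constant times the step length, plus the rounding error. Hence $O(\log p)$ iterations and $O(p\log^2p)$ bits give any prescribed inverse polynomial accuracy. Both lower bounds therefore need the nonconvexity of the penalty.

**Remark 2.** Suppose that an algorithm exchanges $O(p)$ numbers of $O(\log p)$ bits per iteration, as a finite-precision LADMM does. If it is partition-insensitive, it needs $\Omega(p/\log^3p)$ iterations to reach $\varepsilon$-stationarity on $\mathcal F_p$, whatever its tuning or acceleration. The lower bounds on total communication also hold for any even number of machines, by merging the machines into two equal groups.

### 3.2 Comparison with Other Results

Arjevani and Shamir (2015) proved multi-round lower bounds for convex problems under a linear span restriction, and an unrestricted bound for one round. Vempala, Wang and Woodruff (2020) obtained quadratic communication lower bounds for linear systems and regression. By Remark 1, such bounds cannot hold for well-conditioned least squares at our accuracy. Babichenko, Dobzinski and Nisan (2019) proved that local search requires much communication when the inputs are exponentially large tables. Our objectives are specified by $O(p^2)$ bits. None of these papers studies the cost of making the answer independent of the partition.

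The paired run is modeled on replicability (Impagliazzo et al., 2022), in which the sample is redrawn while the seed is kept. Here the sample is also kept, and only its storage changes.

Several ingredients of the proof come from complexity theory.

- Paths whose vertices can be verified were used by Bitansky, Paneth and Rosen (2015). Erasing intermediate results in reverse order is due to Bennett (1973).
- Hubáček and Yogev (2017) embedded paths as valleys of continuous functions. Fearnley et al. (2024) simulated circuits by stationary points of quadratic programs. We need a different embedding, because the dimension must stay nearly linear and the precision inverse polynomial.
- Appendix A.2 uses the inner product extractor argument of Chor and Goldreich (1988), and a subspace version of the density decomposition of Göös et al. (2016).

## 4 Construction of the Data

The objective will have two kinds of stationary points. The first kind solves any half of a system of equations. One machine can find such a point from its own equations, but it is expensive to solve many equations from both machines at once. The second kind lies at the end of a hidden path, which is expensive to follow.

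Let $k\asymp p/\log p$ be an integer specified below. The letter $K$ denotes a quantity bounded by a fixed power of $k$, uniformly over instances. It may change from line to line and does not depend on the parameter $\eta$ below.

### 4.1 Two Search Problems

**Equations.** Fix a prime $q>2^{100}$. Let $u_1,\dots,u_{2k}$ be independent and uniform in $\mathbb F_q^{3k+1}$. A *solution* is a pair $(w,I)$ with $w\in\mathbb F_q^{3k}$, $|I|=k$, and $\langle u_i,(w,1)\rangle=0$ for all $i\in I$.

**Path.** Put $d=5k$, $m=7680d$ and $T=\lfloor10^{-5}k\rfloor$. By the Gilbert–Varshamov bound, we can fix $\Lambda\in\mathbb F_2^{d\times m}$ such that every nontrivial combination of its rows has at least $m/3$ ones. For independent uniform $G_1,G_2\in\mathbb F_2^{m\times k}$, define

$$H(v)=\Lambda(G_1v\odot G_2v),\qquad v\in\mathbb F_2^k,$$

where $\odot$ is the coordinatewise product. Set $v_{-2}=v_{-1}=v_0=0$ and $v_1=(1,0,\dots,0)$. Draw $v_2,\dots,v_{T+1}$ independently and uniformly, and form the table

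$$\theta_t=H(v_t)+(v_{t-1},v_{t+1},0_{3k}),\qquad -1\le t\le T. \tag{4}$$

The equations and the path are independent. An instance is *regular* if the vectors formed by the first $3k$ coordinates of the $u_i$ are linearly independent, and the last $3k$ coordinates of $H$ define an injective map. Appendix A.2 shows that this has probability $1-2^{-\Omega(k)}$.

The regression data will have the following property.

**(P)** Each $u_i$ determines one observation. Each row of $G_1$ or $G_2$ determines three observations. All remaining observations depend only on the table $\theta$.

In the next two lemmas, we assume (P), a random partition and cost at most $c_0k^2$, for a sufficiently small absolute constant $c_0>0$.

**Lemma 1.** *The probability of outputting a solution $(w,I)$ such that each machine holds at least $k/20$ of the equations in $I$ is $2^{-\Omega(k)}$.*

**Lemma 2.** *The probability of outputting $v_{T+1}$ is $2^{-\Omega(k)}$.*

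### 4.2 A Quadratic Program

**Modules.** A *label* is a pair $(t,v)$ with $v\in\mathbb F_2^k$. The time $t$ is stored in binary, modulo the least power of two exceeding $T+3$.

For $i\in\mathbb Z_3$, module $i$ is a threshold circuit whose input nodes, called its register, hold a label. Each gate $g$ has value $1\{\ell_g>0\}$, where $\ell_g$ is an affine form in earlier nodes with even coefficients and an odd constant. The module computes:

- the indicators of $t=-1,\dots,T$, and the vector $H(v)+\theta_t$;
- a predecessor label with time $t-1$ and a successor label with time $t+1$, whose vectors are the first two blocks of $H(v)+\theta_t$;
- an acceptance gate, which is 1 exactly when $0\le t\le T-1$, $t\equiv i\pmod 3$, and the last $3k$ bits of $H(v)+\theta_t$ vanish.

For times outside the table, take $\theta_t=0$ and let the output times be zero.

Every bit of $G_1v$, $G_2v$ and $H(v)+\theta_t$ is the parity of a sum $S$ of $O(k)$ earlier nodes. We obtain it by computing the binary digits of $S$ from the top:

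$$g_b=1\Big\{S-\sum_{b'>b}2^{b'}g_{b'}\ge2^b\Big\}.$$

Every other required bit takes one gate. Thus a module has $O(k\log k)$ nodes and coefficients bounded by $K$. Only the coefficients of the sums $S$ depend on the instance. To each module we attach a *stamp*, which is a separate copy of its time bits.

Certain pairs of nodes are *linked*, bit by bit. The successor output of module $i$ is linked to the register of module $i+1$, and its predecessor output is linked to the register of module $i-1$. Its time bits are linked to its stamp.

**Phases.** A phase specifies a set of active nodes. Block $i$ is a list of phases in which module $i$ and its stamp are always active. Initially, module $i-1$ is also active. Its nodes are removed one at a time, in reverse order. Then the nodes of module $i+1$ are added one at a time, in order. Every set is listed twice in succession.

The three blocks, each of length $J$, form a cycle of $3J$ phases. Let $\pi_j\in\{0,\dots,J-1\}$ be the position of phase $j$ in its block. Any three consecutive phases involve only two consecutive sets, so they have the following property.

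**(S)** The inputs of a gate that is active in one of the three phases are active in all three. Any other node that is active in some, but not all, of them is linked to a node that is active in all three.

A *configuration* is a phase together with values of its active nodes, such that active gates are correct, active linked nodes agree, and the block's module accepts. On a regular instance, that module must hold $(t,v_t)$ for some $0\le t<T$, and this determines all active values. The configurations are therefore numbered by

$$\nu=Jt+\pi_j\in\{0,\dots,\nu^*\},\qquad \nu^*=JT-1.$$

Consecutive configurations agree on their common nodes. Configuration $0$ is the same for all instances, because $v_{-1}=v_0=0$. In configuration $\nu^*$, the successor output of module $T\bmod3$ contains $v_{T+1}$.

**Path variables.** All variables range over $[0,1]$. Introduce $h$ and $z_0$, a variable $c_j$ for each phase, two *rails* $g^\pm$ for each node, and $\sigma_g^\pm$ for each gate. Write $z=\sum_jc_j$, and impose

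$$z+h+z_0=1,\qquad g^++g^-=\sum_{j:\ g\text{ active in }j}c_j,\qquad \sigma_g^+-\sigma_g^-=\ell_g/K_0. \tag{5}$$

Here $\ell_g$ is evaluated on the positive rails, with its constant multiplied by $z$. The number $K_0$ is a fixed power of $k$, large enough that the right sides containing it, here and in (6), lie in $[-1,1]$.

Let $V$ be the sum of the following products, called *conflicts*:

- $c_jc_{j'}$ for each pair of distinct nonadjacent phases;
- $g^+g^-$ for each node, and $g^+\tilde g^-$ and $g^-\tilde g^+$ for each linked pair;
- $g^+\sigma_g^-$ and $g^-\sigma_g^+$ for each gate;
- $c_jg^-$, where $g$ is the acceptance gate of the block containing $j$.

Represent configuration $\nu$ by a zero-one vector $x^\nu$ of phase variables and rails. An active node uses $g^+$ for value 1 and $g^-$ for value 0. Let $\mathrm{av}(x)$ be the mean of those phase variables and rails that vanish at $x^0$. Define the linear form

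$$\Phi=\sum_j\pi_jc_j+J\sum_{\text{stamp nodes }g}2^{b(g)}g^++\tfrac14\mathrm{av},$$

where $b(g)$ is the position of the bit. Then $\Phi(x^0)=0$ and $3/4\le\Phi(x^{\nu+1})-\Phi(x^\nu)\le5/4$.

**Equation variables.** Introduce bits for the entries of $w$, for nonnegative quotients $Q_i$ of $O(\log k)$ bits each, and for selectors $s_1,\dots,s_{2k}$. Give each bit two rails whose sum is constrained to equal $h$. Evaluate $w$ and $Q_i$ on the positive rails, regard the entries of $u_i$ as integers in $[0,q)$, and impose

$$\sum_is_i^+=kh,\qquad \sigma_i^+-\sigma_i^-=\big(\langle u_i,(w,h)\rangle-qQ_i\big)/K_0. \tag{6}$$

Let $V'$ be the sum of the products of the two rails of these bits, plus $\sum_is_i^+(\sigma_i^++\sigma_i^-)$.

So far there are $O(k\log k)$ variables. Put $N=p$ for MCP and $N=p/2$ for SCAD. Choose $k\asymp p/\log p$ so that at most $N/2$ variables have been used. Constrain the remaining variables to be copies of the $s_i^+$, with at least $\lfloor N/(4k)\rfloor$ copies of each.

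**The program.** The equations in (5) for the digits of one sum $S$ all contain $S$. Subtract the first of them from the others, so that $S$ occurs only once. Write the resulting feasible set as $\mathcal K=\{x\in[0,1]^N:Ex=e\}$. The rows of this system have property (P). The objective is

$$f=V+\sum_g\sigma_g^+\sigma_g^-+V'+U+\eta L(z+z_0),\qquad U=\eta\Phi\cdot(1-2z)-\eta^3z, \tag{7}$$

where $L=1+2\max_{[0,2]^N}\Phi$ and $\eta=k^{-C_1}$, for a sufficiently large constant $C_1$. The quadratic $f$ is the same for all instances, and it is nonnegative on $[0,2]^N$.

The term $U$ pushes a point forward along the path when $z$ is large, and backward when $z$ is small. This prevents stationary points in the middle of the path.

We say that a group of bits *spells* a value if, for every bit, the rail for that value is at least $1/5$ and the other rail is at most $1/100$.

**Lemma 3.** *On a regular instance, suppose that $x\in\mathcal K$ satisfies*

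$$\langle\nabla f(x),x-y\rangle\le\eta^{20}\quad\text{for all }y\in\mathcal K. \tag{8}$$

*Then the bits of $w$ and the selectors spell a solution $(w,I)$, or the successor vector of module $T\bmod3$ spells $v_{T+1}$.*

### 4.3 The Regression Problem

Each variable of the program is represented by one regression coefficient for MCP, and by two for SCAD.

**Lemma 4.** *Let $r=1$ for MCP and $r=2$ for SCAD. There are a function $\Psi$ on $\mathbb R^r$, a linear form $\chi$, and an affine map $\gamma:[0,1]\to\mathbb R^r$ with image $\Gamma$, such that:*

*(i) $\Psi(b)-\sum_lP_\lambda(b_l)$ is a strictly convex quadratic;*

*(ii) $\chi(\gamma(s))=s$ and $\Psi(\gamma(s))=0$ for $s\in[0,1]$;*

*(iii) for some $c>0$ and all $b\in\mathbb R^r$, $b'\in\Gamma$ and $\xi\in\partial\Psi(b)$,*

$$\min\{\Psi(b),\langle\xi,b-b'\rangle\}\ge c\big(\operatorname{dist}(b,\Gamma)^2+\chi(b)_-\big).$$

Divide $\beta$ into $N$ blocks $\beta_{[j]}$ of length $r$, and apply $\chi$ and $\gamma$ blockwise. Set

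$$F_0(\beta)=\sum_{j=1}^N\Psi(\beta_{[j]})+\frac\eta2\|E\chi(\beta)-e\|^2+\eta^{22}f(\chi(\beta)). \tag{9}$$

The first and third terms together equal the penalty plus a quadratic. Its Hessian has eigenvalues between two positive constants, and its linear term has norm $O(\sqrt p)$. Up to a constant, this quadratic is $\frac12\|Y^0-X^0\beta\|^2$ for a square matrix $X^0$. This gives $p$ observations that are the same for all instances.

The middle term gives one observation for each row of $E$. Hence, up to a constant, (9) is penalized least squares with $n=O(p)$, and it satisfies (3) and (P). Other losses are treated in Appendix C.3. The family $\mathcal F_p$ consists of the regular instances, with the distribution of Section 4.1 conditioned on regularity.

**Lemma 5.** *We have $F_0\ge0$ on $\mathbb R^p$. Every $\eta^{43}$-stationary point of $F_0$ is within $K\eta^{21}$ of $\gamma(x)$, for some $x\in\mathcal K$ satisfying (8).*

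## 5 Conclusion and Discussion

For SCAD and MCP, partition-insensitivity can raise the communication cost from linear to nearly quadratic in the dimension. This happens even with two machines, a random partition and a well-conditioned design. Consequently, no general procedure can make an arbitrary algorithm for (1) partition-insensitive with a polylogarithmic overhead.

The theorems concern constructed data and high optimization accuracy. They do not show a similar cost for independent samples fitted only to statistical accuracy, and that question remains open. The construction also does not cover the unsmoothed quantile loss or the capped-$\ell_1$ penalty.

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*. arXiv:1506.01900.

Babichenko, Y., Dobzinski, S. and Nisan, N. (2019). The communication complexity of local search. *STOC*.

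Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17.

Bitansky, N., Paneth, O. and Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. *FOCS*.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96.

Fan, Y., Lin, N. and Yin, X. (2021). Penalized quantile regression for distributed big data using the slack variable representation. *Journal of Computational and Graphical Statistics*, 30.

Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*.

Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45.

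Hendrikx, H., Xiao, L., Bubeck, S., Bach, F. and Massoulié, L. (2020). Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*. arXiv:2002.10726.

Hubáček, P. and Yogev, E. (2017). Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Vempala, S. S., Wang, R. and Woodruff, D. P. (2020). The communication complexity of optimization. *SODA*. arXiv:1906.05832.

Wu, X., Jiang, J. and Zhang, Z. (2023). Partition-insensitive parallel ADMM algorithm for high-dimensional linear models. arXiv:2308.14557.

Yu, L., Lin, N. and Wang, L. (2017). A parallel algorithm for large-scale nonconvex penalized quantile regression. *Journal of Computational and Graphical Statistics*, 26.

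Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38.

## Appendix A. Proofs of Lemmas 1 and 2

We fix all coins of the algorithm. If it is undefined on some inputs, we extend it arbitrarily without increasing its cost. The inputs consistent with a partial transcript then form a product set.

### A.1 Proof of Lemma 1

Fix the partition and the path data. The two remaining inputs are independent. Append the output $w$ to the transcript, and let $B$ be the resulting cost. Put $j=\lfloor k/(2\log_2q)\rfloor$. For small $c_0$, we have $B\le(j-3)k$.

Say that $w$ *fits* a machine if it satisfies at least $k/20$ of that machine's equations. This has probability at most $2^{2k}q^{-k/20}\le2^{-3k}$. For linearly independent vectors $(w,1)$, these events are independent.

Let $\mathcal A$ be a set of inputs of one machine with probability at least $2^{-B-k}$. Let $\mathcal H$ be a set of at most $2^{2k}$ vectors. If more than $q^j$ members of $\mathcal H$ fit, then $j$ of the corresponding vectors $(w,1)$ are linearly independent. This event has probability at most $2^{2kj}2^{-3kj}$, and hence at most $2^{-2k}$ given $\mathcal A$. Therefore

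$$\sum_{w\in\mathcal H}\Pr(w\text{ fits}\mid\mathcal A)\le q^j+1\le2^{k/2+1}. \tag{10}$$

Call $w$ *heavy* if $\Pr(w\text{ fits}\mid\mathcal A)\ge2^{-k}$. By (10), there are fewer than $2^{2k}$ heavy vectors. Thus (10) applies to the set of all heavy vectors.

Consider a partial transcript of probability at least $2^{-B-k}$. The inputs remain independent given this transcript. Hence the conditional probability that some vector fits both machines, while being heavy for exactly one, is at most

$$2\cdot2^{k/2+1}\cdot2^{-k}=2^{2-k/2}. \tag{11}$$

Complete transcripts of probability below $2^{-B-k}$ have total probability at most $2^{-k}$. The probability that the output fits machine 1 without being heavy for it at the end is also at most $2^{-k}$.

In every other successful run, consider the first time at which the eventual output becomes heavy for some machine. No vector is heavy initially, and each bit changes only the sender's input set. At that time, the output is therefore heavy for exactly one machine. Summing (11) over all depths bounds the success probability by $2^{1-k}+(B+1)2^{2-k/2}$. ∎

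### A.2 Proof of Lemma 2

**Step 1: an extractor.** Let $S$ be the set of indices $i\le m$ for which machine 1 holds all three observations of row $i$ of $G_1$, and machine 2 holds all three of row $i$ of $G_2$. Each index belongs to $S$ independently with probability $1/64$.

By the Chernoff bound, except with probability $2^de^{-5d}$, every nontrivial row combination of $\Lambda$ has at least $20d$ ones in $S$. Fix such a partition, and put $s=|S|$.

Suppose that $\alpha_1,\alpha_2\in\mathbb F_2^S$ are independent, with all point probabilities at most $2^{d-s}$. Then, for $i=1,2$,

$$\mathbb E\,\big\|\operatorname{Law}\big(\Lambda_S(\alpha_1\odot\alpha_2)\mid\alpha_i\big)-\operatorname{Unif}\big\|_1\le2^{-8d}. \tag{12}$$

To see this, consider a nontrivial character of the output. As a matrix indexed by $(\alpha_1,\alpha_2)$, it is the tensor product of a Hadamard matrix on at least $20d$ bits and an all-ones matrix. Its spectral norm is at most $2^{s-10d}$. Both probability vectors have Euclidean norm at most $2^{(d-s)/2}$, also after changing signs. The expected absolute conditional bias is thus at most $2^{-9d}$. Summing over characters proves (12).

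We can now verify the claim on regularity. Take $v\ne v'$, with $v\ne0$. The pair $(G_1v,G_2v)$ is uniform given $(G_1v',G_2v')$. Applying (12) with all $m$ columns shows that the last $3k$ bits of $H(v)$ and $H(v')$ agree with probability at most $2^{-3k}+2^{-8d}$. A union bound gives injectivity with probability $1-2^{-\Omega(k)}$. The rank condition on the equations fails with probability $O(q^{-k})$.

**Step 2: a decomposition.** Let $\mu$ be the uniform probability measure on $\mathbb F_2^{s\times k}$. Every set $\mathcal A$ of such matrices can be split into an exceptional part of measure at most $2^{-dk/4}$ and pieces with the following property. Each piece has a subspace $W\subset\mathbb F_2^k$ of dimension at most $k/4$ such that, for $A$ uniform on the piece,

$$\Pr(Av=\alpha)\le2^{d-s}\qquad\text{for all }v\notin W\text{ and all }\alpha. \tag{13}$$

Indeed, maximize

$$2^{(s-d)\dim W}\,\mu\{A\in\mathcal A:A|_W=R\}$$

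over subspaces $W$ and linear maps $R$ on $W$. The maximum lies between $\mu(\mathcal A)$ and $2^{-d\dim W}$. If $\dim W>k/4$, declare $\mathcal A$ exceptional. Otherwise, remove the maximizing set and repeat. Maximality gives (13). We fix one such decomposition for each $\mathcal A$.

**Step 3: intermediate distributions.** Fix the equations and the rows of $G_1,G_2$ outside $S$. Reveal these and the table to both machines. The remaining private input of machine $i$ is the submatrix $A_i$ of $G_i$ with rows in $S$.

For $0\le r\le T$, let $\mathbb P_r$ be the law under which (4) holds for $t\le r$, while $\theta_{r+1},\dots,\theta_T$ are independent and uniform. The actual law is $\mathbb P_T$, and

$$\frac{d\mathbb P_{r+1}}{d\mathbb P_r}=2^d\,1\{H(v_{r+1})=\theta_{r+1}+(v_r,v_{r+2},0)\}. \tag{14}$$

Pad the transcript to $T$ segments of $\lfloor k/4\rfloor$ bits. The *record* at stage $r$ consists of the table, the vectors $v_1,\dots,v_{r+1}$, the first $r$ segments, and all $A_iv_t$ with $1\le t\le r$.

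Let $\mathcal A_i$ be the set of matrices consistent with machine $i$'s transmitted bits and with its recorded products. This set does not depend on $v_{r+1}$. Decompose it as in Step 2. The *state* is the record together with the parts containing $A_1$ and $A_2$.

The density $d\mathbb P_r/d\mathbb P_0$ is a function of the record. Hence, under $\mathbb P_r$ and given the state, $A_1$ and $A_2$ are independent and uniform on their parts. If $r<T$, then $v_{r+2}$ is uniform and independent of them.

Given the table and the path, there are at most $2^{r(k+m)}$ possible sets $\mathcal A_i$. Since $d\mathbb P_r/d\mathbb P_0\le2^{rd}$, the $\mathbb P_r$-probability that some part is exceptional is at most

$$2\cdot2^{r(k+m+d)-dk/4}\le2^{-k}. \tag{15}$$

Call the state *good* if neither part is exceptional and $v_{r+1}$ lies in neither of their subspaces. At stage $0$, every state is good.

**Step 4: induction.** Fix a good state at stage $r<T$. By (13), inequality (12) applies to $A_1v_{r+1}$ and $A_2v_{r+1}$. Let $Z\subset\mathbb F_2^k$ depend on the state and on only one of the two matrices. Equation (14) gives

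$$\left|\mathbb E_r\Big[\frac{d\mathbb P_{r+1}}{d\mathbb P_r}1\{v_{r+2}\in Z\}\ \Big|\ \text{state}\Big]-2^{-k}\,\mathbb E_r\big[|Z|\mid\text{state}\big]\right|\le2^{-7d}. \tag{16}$$

Taking $Z=\mathbb F_2^k$ shows that good states lose at most $2^{-7d}$ of their total probability in passing from $\mathbb P_r$ to $\mathbb P_{r+1}$.

Machine $i$'s subspace at stage $r+1$ is determined by the present state, $A_i$ and the next segment. Let $Z$ be the union of these subspaces over all possible next segments, ignoring exceptional parts. Then $|Z|\le2^{k/4}2^{k/4}$. By (15) and (16),

$$\mathbb P_{r+1}(\text{stage }r+1\text{ is good})\ge\mathbb P_r(\text{stage }r\text{ is good})-2^{-k/3}.$$

Finally, apply (16) at $r=T-1$, with $Z$ equal to the set of machine 1's outputs over all possible last segments. This set has at most $2^{k/4}$ elements. The output therefore equals $v_{T+1}$ with probability at most $(T+1)2^{-k/3}$. ∎

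## Appendix B. Proof of Lemma 3

Throughout, $C_1$ is large enough that each of the finitely many quantities $K\sqrt\eta$ that occur is as small as required.

**The case $h>1/4$.** In (8), set $h$ and all equation variables, including the copies, to zero, and add the old value of $h$ to $z_0$. This gives $2V'-\eta Lh\le\eta^{20}$, so $V'\le K\eta$.

Every equation bit therefore has one rail at most $K\eta$ and the other at least $h-K\eta$. By (6), exactly $k$ selectors round to 1. For each of them, $\sigma_i^\pm\le K\eta$. The integer $\langle u_i,(w,1)\rangle-qQ_i$, evaluated at the rounded bits, then has absolute value at most $K\eta$ and must be zero. The bits spell a solution.

From now on, assume $h\le1/4$. Keep the equation variables fixed, and put $\bar z=1-h\ge3/4$. The variable $z_0$ absorbs changes in $z\le\bar z$, and the last term of (7) is constant. The proof has four steps.

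**Step 1: eliminating the variables $\sigma_g^\pm$.** Let $o_g=\min\{\sigma_g^+,\sigma_g^-\}$. Subtracting $o_g$ from both variables preserves feasibility and does not increase $f$. Testing this move in (8) gives $2\sum_go_g^2\le\eta^{20}$.

We now use $x$ and $y$ for vectors of phase variables and rails only, with $\sigma_g^\pm=(\ell_g)_\pm/K_0$. Since $f$ is quadratic, (8) implies

$$(V+U)(y)\ge(V+U)(x)-K\|y-x\|^2-K\eta^{20} \tag{17}$$

for every feasible $y$.

Each conflict is now a product $\phi\psi$ of nonnegative Lipschitz functions, where $\phi$ is linear and $\psi$ is convex and positively homogeneous. Define

$$D(x,y)=\sum_{\text{conflicts}}\big(\phi(x)-\phi(y)\big)\big(\psi(x)-\psi(y)\big).$$

If $V(y)=0$, convexity of the factors gives

$$V(x+s(y-x))\le V(x)-s\{V(x)+D(x,y)\}+Ks^2,\qquad 0\le s\le1.$$

Taking $s=\eta^{10}$ and using (17), we obtain

$$V(x)+D(x,y)+\langle\nabla U(x),x-y\rangle\le K\eta^{10} \tag{18}$$

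for every feasible $y$ with $V(y)=0$. The left side is $K$-Lipschitz in $x$. Moreover,

$$|D(x,y)-D(x',y)|\le K\|x-x'\|\big(\|x-x'\|+\|x'-y\|\big). \tag{19}$$

Call the cone generated by $x^\nu$ and $x^{\nu+1}$ a *face*. By (S) and the consistency of configurations, every conflict has a factor that vanishes identically on a given face. Hence $V=0$ on each face, and $D=0$ between two points of the same face. The same is true of the conflicts on the cone generated by three consecutive configurations, except for the product of the two outer phase variables.

Taking $y=0$ in (18) gives

$$2V(x)+\eta\Phi(x)(1-4z)-\eta^3z\le K\eta^{10}. \tag{20}$$

In particular, $V(x)\le K\eta$.

**Step 2: $z>1/8$.** Suppose that $z\le1/8$. Then (20) gives $\Phi(x)\le\eta^2$. The term $\mathrm{av}$ in $\Phi$, together with (5), gives $\|x-zx^0\|\le K\Phi(x)$.

Take $y=(z+\eta^2)x^0$. Since $D(zx^0,y)=0$, inequality (19) shows that $D(x,y)\ge-K\eta^2\Phi(x)$. Also,

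$$\langle\nabla U(x),x-y\rangle\ge\tfrac34\eta\Phi(x)+\eta^5.$$

The left side of (18) is thus at least $\eta^5$, a contradiction.

**Step 3: $x$ is close to a face.** Write $V=V(x)$. Choose a phase $j$ with $c_j\ge1/(24J)$. By the phase conflicts, the phases other than $j-1,j,j+1$ have total weight at most $KV$.

Every node active in phase $j$ has a rail at least $c_j/2$, so its other rail is at most $KV$. Round these nodes to the value of the larger rail. Since $V\le K\eta$, linked values agree and the block's acceptance gate equals 1.

Consider a gate active in one of the three phases. By (S), its inputs are active in all three. Thus $\ell_g(x)$ differs by at most $KV$ from $z$ times its value at the rounded inputs. That value is an odd integer. The gate conflicts therefore force the incorrect rail of this gate to be at most $KV$. It follows that the rounded values form a configuration $\nu$.

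By (S) again, any other node that switches within the three phases is linked to a node that is active throughout. Its incorrect rail is also at most $KV$.

If $\nu=0$ or $\nu=\nu^*$, the missing neighboring configuration would belong to a block whose module is active and rejects. The acceptance conflict makes the weight of that neighboring phase at most $KV$.

Consequently, $\|x-\hat x\|\le KV$, where

$$\hat x=\alpha_-x^{\nu-1}+(z-\alpha_--\alpha_+)x^\nu+\alpha_+x^{\nu+1}.$$

Here $\alpha_\pm=c_{j\pm1}$, except that the coefficient of a missing neighbor is zero. In all cases $\alpha_-\alpha_+\le V$.

Move weights $\delta_-,\delta_+\ge0$ from the two outer configurations to the middle one. Choose their ratio to keep $\Phi$ constant, and continue until one outer weight is zero. The resulting point $\bar x$ lies on a face, and $\delta_\pm\le2\sqrt V$. Since $D(\hat x,\bar x)=\delta_-\delta_+\ge0$, inequality (19) gives

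$$D(x,\bar x)\ge-KV^{3/2}.$$

The points $x$ and $\bar x$ have the same $z$, and their values of $\Phi$ differ by at most $KV$. Thus (18) gives

$$V-KV^{3/2}-K\eta V\le K\eta^{10}.$$

Since $V\le K\eta$, it follows that $V\le K\eta^{10}$ and $\|x-\bar x\|\le K\eta^5$. By Lipschitz continuity of (18), every feasible $y$ on the face of $\bar x$ satisfies

$$\langle\nabla U(\bar x),\bar x-y\rangle\le K\eta^5. \tag{21}$$

**Step 4: $x$ is close to the end of the path.** If $z\ge1/4$, take $y=(\bar z/z)\bar x$ in (21). The left side equals

$$(\bar z/z-1)\big\{\eta\Phi(\bar x)(4z-1)+\eta^3z\big\}\ge\eta^3(\bar z-z).$$

Hence either $z<1/4$ or $z\ge5/8$.

At fixed $z$, the function $U$ decreases backward along the path in the first case, and forward in the second. In both cases $|1-2z|\ge1/4$. In (21), move all weight to the favored end $x^{\nu'}$ of the face. This gives $\|x-zx^{\nu'}\|\le K\eta^4$.

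Transferring (18) to the point $zx^{\nu'}$ now yields

$$\langle\nabla U(zx^{\nu'}),zx^{\nu'}-y\rangle\le K\eta^4 \tag{22}$$

for every feasible $y$ on a face containing $x^{\nu'}$. If there were another configuration in the favored direction, moving to it would make the left side at least $3\eta/128$. Thus there is none.

If $z<1/4$, this means that $\nu'=0$. Taking $y=\bar zx^0$ in (22) then gives $\eta^3/2\le K\eta^4$, a contradiction. Therefore $z\ge5/8$ and $\nu'=\nu^*$, so the successor vector of module $T\bmod3$ spells $v_{T+1}$. ∎

## Appendix C. Proofs of Lemmas 4 and 5 and Theorems 1 and 2

### C.1 Proof of Lemma 4

For MCP, take

$$\Psi(b)=P_\lambda(b)+\frac{b^2}{2a}-\lambda b,\qquad \gamma(s)=a\lambda s,\qquad \chi(b)=\frac b{a\lambda}.$$

This function is convex and vanishes on $[0,a\lambda]$. It equals $(b-a\lambda)^2/(2a)$ to the right of this interval, and it is at least $b^2/(2a)+\lambda|b|$ to the left. Convexity gives $\langle\xi,b-b'\rangle\ge\Psi(b)$, which proves the claim.

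For SCAD, put $\rho=1/(a-1)<1$ and

$$\omega(b)=P_\lambda(b)+\frac\rho2(b-a\lambda)^2-P_\lambda(a\lambda).$$

The function $\omega$ is convex and vanishes on $[\lambda,a\lambda]$. It is at least $\rho/2$ times the squared distance to that interval. Define

$$\Psi_0(b)=\frac\rho2\Big(b_2-\lambda-\frac{2b_1}\rho\Big)^2+\omega(b_2),\qquad \Psi(b)=\Psi_0(b)+P_\lambda(b_1)-\lambda b_1,$$

with $\gamma(s)=(\lambda s/2,\ \lambda+\lambda s/\rho)$ and $\chi(b)=2b_1/\lambda$. Properties (i) and (ii) are immediate. The function $\Psi_0$ is convex, vanishes on $\Gamma$, and is at least $c\operatorname{dist}(b,\Gamma)^2$.

For $b_1\le\lambda$, the term $P_\lambda(b_1)-\lambda b_1$ contributes at least $\lambda(b_1)_-$ to both quantities in (iii). For $b_1>\lambda$, it lowers each of them by at most

$$\rho(b_1-\lambda)b_1\le\rho(b_1-\lambda/2)^2\le\rho^2\Psi_0(b).$$

The last inequality follows by minimizing $\Psi_0$ over $b_2$. Since $\rho<1$, property (iii) holds. ∎

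### C.2 Proof of Lemma 5

Write $x=\chi(\beta)$. Since $f$ is a quadratic that is nonnegative on $[0,2]^N$, comparison with the nearest point of that box gives

$$f(x)\ge-K\big(\|x_-\|_1+\operatorname{dist}(x,[0,1]^N)^2\big).$$

After multiplication by $\eta^{22}$, this error is dominated by the first term of (9), by Lemma 4. Thus $F_0\ge0$.

Next, every $y\in[0,1]^N$ satisfies

$$\operatorname{dist}(y,\mathcal K)\le K\|Ey-e\|. \tag{23}$$

To see this, first undo the row subtractions. Project $(c,h,z_0)$ onto the simplex, and then correct the sums of the rails. Next, transfer weight between selector rails to obtain $\sum_is_i^+=kh$. Finally, correct the copies and the differences $\sigma^+-\sigma^-$. All corrections can be made inside the box. There are a bounded number of stages, and each multiplies the errors by at most $K$.

Let $\beta$ be $\eta^{43}$-stationary. Let $\gamma(\bar x)$ be its nearest point in $\gamma(\mathcal K)$, at distance $\varrho$. For $y\in\mathcal K$, take the inner product of a subgradient of norm at most $\eta^{43}$ with $\beta-\gamma(y)$. Lemma 4 and (23) give

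$$\eta\varrho^2/K+\eta^{22}\langle\nabla f(x),x-y\rangle\le\eta^{43}\|\beta-\gamma(y)\|. \tag{24}$$

With $y=\bar x$, this yields $\varrho^2\le K\eta^{21}\varrho(1+\varrho)$, so $\varrho\le K\eta^{21}$. For general $y$, inequality (24) now gives

$$\langle\nabla f(\bar x),\bar x-y\rangle\le K\eta^{21}\le\eta^{20}.\qquad∎$$

### C.3 Proofs of Theorems 1 and 2

Choose $C$ so that $p^{-C}\le\eta^{43}$. We first treat least squares.

**Theorem 1(a).** One machine holds at least $k$ equations. By regularity, it can solve $k$ of them by Gaussian elimination.

If machine 1 holds at least $k$ equations, it solves $k$ of them and sends $w$. Otherwise it asks machine 2 to do so. In its reply, machine 2 sends $(w,I)$ if it chose them. It also sends the integers $\langle u_i,(w,1)\rangle$ for its own equations. The cost is $O(k\log k)=O(p)$.

Machine 1 sets $h=1$, $z_0=0$ and all phase, node and gate variables to zero. It encodes $(w,I)$ in the rails, using the exact quotient $Q_i$ for $i\in I$ and $Q_i=0$ otherwise. It sets $\sigma_i^-=0$ and obtains the remaining variables from the constraints.

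The resulting $x\in\mathcal K$ has $f(x)=0$. Hence $F_0(\gamma(x))=0$, and $\gamma(x)$ is a global minimizer by Lemma 5.

**Theorem 1(c).** Machine 2 sends all its equations, using $O(k^2)$ bits. Machine 1 solves equations $1,\dots,k$ by a fixed rule and proceeds as in (a).

**Theorem 1(b).** Conditioning on regularity changes probabilities by $2^{-\Omega(k)}$, so Lemmas 1 and 2 remain valid on $\mathcal F_p$.

By Lemmas 3 and 5, comparing rails in an $\varepsilon$-stationary output reveals either $v_{T+1}$ or a solution. This decoding does not use the data. By Lemma 2, except with probability $2^{-\Omega(k)}$, two $\varepsilon$-stationary outputs therefore reveal solutions $(w,I)$ and $(w',I')$.

By Lemma 1, again with exceptional probability $2^{-\Omega(k)}$, one machine of the first partition holds fewer than $k/20$ members of $I$.

The set $I'$ is determined by the data, the coins and the second partition. It is therefore independent of the first partition. By Hoeffding's inequality, each machine of the first partition holds at least $0.4k$ members of $I'$, except with probability $2e^{-k/50}$.

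Outside these events, $|I'\setminus I|\ge0.35k$. For every $i\in I'\setminus I$, all copies of $s_i^+$ differ by at least $1/10$ between $\chi(\hat\beta)$ and $\chi(\hat\beta')$. These copies number $\Omega(N)$ in total. Thus $\|\hat\beta-\hat\beta'\|>c\sqrt p$ for a sufficiently small $c$. Since $k\asymp p/\log p$, part (b) follows.

**Theorem 2.** Delete the equation variables and their constraints, set $h=0$, and pad the program with unused variables in $[0,1]$. The proof of Lemma 5 is unchanged, and only the case $h\le1/4$ of Lemma 3 remains. Every $\varepsilon$-stationary point then reveals $v_{T+1}$. Lemma 2 completes the proof.

**Other losses.** Let $\mathcal L$ satisfy (2). Take $R=C_2\sqrt p$, with $C_2$ so large that the least squares loss has radial derivative at least 1 on the sphere $\|\beta\|=R$.

Multiply all observations by $\sqrt\kappa$. Replace each of the $p$ fixed observations by $n_0=\lceil C_3p\rceil$ copies, each scaled by $n_0^{-1/2}$. This preserves (P), and (3) holds with new constants.

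For large $C_3$, the residuals of these copies lie in the quadratic region of $\mathcal L$ whenever $\|\beta\|\le R$. The other residuals are at most $K\sqrt\eta$ on this ball, so they also lie in that region. Hence the new objective agrees with $F_0$ on the ball, up to a constant.

Outside the ball, the radial derivative of the loss is at least 1 by convexity, and that of the penalty is nonnegative. There are no $\varepsilon$-stationary points or minimizers there, for either objective. The two objectives thus have the same $\varepsilon$-stationary points and the same global minimizers, and both theorems follow. ∎
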